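# Fisher-Gaussian mixtures on rounded data: an arithmetic threshold for posterior consistency

Claude

*Autonomous unpublished manuscript*

Mixtures of Fisher-Gaussian (FG) kernels are known to give weakly consistent posteriors for exact observations. This article asks how coarsely the data can be recorded before consistency in total variation is lost. We study the Dirichlet process FG mixture with bounded concentration parameters and an inverse-gamma noise variance, fitted to $n$ observations in a fixed dimension $d\ge4$ that are rounded to a cubic grid of mesh $n^{-\gamma}$. If $1/d<\gamma<d/(4d-4)$, then for every bounded true density with an exponential moment, posterior draws converge weakly to the truth but become singular to it. When the truth is also a Gaussian convolution, we prove three complementary results. The exponent $d/(4d-4)$ is sharp for $d\ge6$. The corresponding mixture of spherical Gaussians is consistent for all $\gamma>1/d$. Finally, the failure is number theoretic: after almost any rescaling of the $d$ grid spacings, the FG posterior is consistent for all $\gamma>2/d$.

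## 1 Introduction

Mukhopadhyay, Li and Dunson (2019) enlarged the spherical Gaussian kernel by spreading its mean over a sphere. They proved that Dirichlet process mixtures of the resulting FG kernels have large Kullback-Leibler support, and hence weakly consistent posteriors. For density estimation one would like two improvements. Convergence should hold in total variation, and it should survive the rounding present in recorded data. Our goal is to find out how far these improvements can be carried together.

A toy example shows why spheres are vulnerable. The grid $\{1,\ldots,k\}^d$ has $k^d$ points. Their squared norms are integers, so they all lie on at most $dk^2$ concentric spheres. A spherical Gaussian mixture needs a component for each occupied grid point to exploit the rounding. An FG mixture needs far fewer, and it can do so even when no two observations coincide.

A rough calculation locates the threshold. Let the mesh be $\Delta$. Around a grid point, the occupied spheres of radius near $R\Delta$ are about $\Delta/R$ apart, and each carries about $R^{d-2}$ grid points. An inverse-gamma prior lets the noise scale fall to $n^{-1/2}$, so these spheres can be resolved if $R\ll\Delta\sqrt n$. Each contains many observations if $n\Delta^dR^{d-2}\gg1$. For $\Delta=n^{-\gamma}$, the two requirements are compatible exactly when $\gamma$ is below
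$$\gamma_d=\frac{d}{4d-4}.$$
This exponent exceeds $1/4$ in every dimension, whereas the grid has more cells than observations as soon as $\gamma>1/d$. Under the assumptions of Section 4, we prove that $\gamma_d$ is the true threshold for $d\ge6$. We also show that for $d\ge7$ consistency can depend on whether the squared grid spacings have rational ratios.

For exact observations, strong consistency of mixtures is well understood. Shen et al. (2013) give rates for Gaussian mixtures, and Berenfeld et al. (2022) treat densities near a manifold. For univariate Gaussian location mixtures with an inverse-gamma variance, Bariletto and Walker (2026) show that Kullback-Leibler support and a logarithmic moment suffice, whatever the prior on the mixing distribution. An FG mixture is a Gaussian location mixture with a special mixing prior, and our results show that under rounding this prior is decisive. Barron et al. (1999) separated weak from strong consistency using a prior built for the purpose.

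It is also known that treating rounded values as exact can be harmful. Fernández and Steel (1998) show that the posterior may fail to exist, and Beraha and Møller (2025) study round-off for Pólya trees. Canale and Dunson (2011) prove consistency when the rounding is part of the model. We know of no earlier rounding threshold for curved kernels, or of an earlier case in which posterior consistency depends on the arithmetic of the units.

Our proofs combine a truncated first-moment bound over the Dirichlet process partition with a lattice point estimate for the kernel. The latter adapts the classical theta function method for ellipsoids; see Bentkus and Götze (1997) and Götze (2004). The idea of averaging over diagonal quadratic forms is due to Jarník (1928).

Section 2 gives the lattice point estimate, and Section 3 describes the model. Section 4 states the main results, which are discussed in Section 5. The Appendix contains all proofs.

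## 2 The Fisher-Gaussian kernel on a grid

Let $\phi_\sigma$ be the $N(0,\sigma^2I)$ density. The kernel $\mathrm{FG}_\sigma(\cdot\mid c,r,\mu,\tau)$ is the density of $c+rU+\epsilon$. Here $\epsilon\sim\phi_\sigma$, and $U$ is independent of $\epsilon$ with density proportional to $\exp(\tau\mu\cdot u)$ on the unit sphere. Throughout, $d\ge4$ is fixed and $0\le\tau\le\tau_{\max}<\infty$.

Fix a vector of *units* $a\in(0,\infty)^d$, and let $\mathbb L=a_1\mathbb Z\times\cdots\times a_d\mathbb Z$. We call $a$ *commensurable* if every ratio $a_l^2/a_1^2$ is rational. The main example is the cubic grid, $a=(1,\ldots,1)$. The *grid mass* of a density $K$ at mesh $\Delta$ is the Riemann sum
$$\Lambda=a_1\cdots a_d\,\Delta^d\sum_{x\in\Delta\mathbb L}K(x).$$
A value above one means that $K$ gains likelihood merely because the data lie on the grid. We measure the radius and the noise in grid steps, writing
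$$R=r/\Delta,\qquad s=\sigma/\Delta .$$

**Lemma 1.** *Let $\Lambda$ be the grid mass of an FG kernel with $R\ge2$ and $0<s\le1$.*

*a. For every $a$,*
$$|\Lambda-1|\le C\log(2R)\min\{(Rs)^{-1},(Rs)^{1-d/2}\}.$$

*b. For Lebesgue almost every $a$,*
$$|\Lambda-1|\le C\log^3(2R/s)\,R^{1-d/2}/s .$$

*The constants depend only on $d$, $a$ and $\tau_{\max}$.*

Thus the grid is invisible to every kernel with $s$ well above $1/R$. For almost all units, it remains invisible down to about $s=R^{1-d/2}$.

## 3 Fisher-Gaussian Mixtures for Rounded Data

### 3.1 Prior Specifications

Fix $M\ge1$. For $\theta=(c,r,(\pi_k,\mu_k,\tau_k)_{k\le M})$, set
$$K_\theta=\sum_{k=1}^M\pi_k\,\mathrm{FG}_\sigma(\cdot\mid c,r,\mu_k,\tau_k),\qquad f=\int K_\theta\,dP(\theta).$$
Under the prior $\Pi$, $P$ is a Dirichlet process $\mathrm{DP}(\alpha G_0)$, and $\sigma^2$ is an independent inverse-gamma variable. Under $G_0$, three components are independent:

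- the center $c$, which is $N(0,\sigma_c^2I)$;
- the radius $r$, which is normal truncated to $(0,\infty)$;
- the array $(\pi_k,\mu_k,\tau_k)_{k\le M}$, which has any law with $\tau_k\le\tau_{\max}$.

No hyperparameter depends on $n$. The laws of $c$, $r$ and $\sigma$ are those of Section 3.1 of Mukhopadhyay et al. (2019). Fixed or bounded concentrations are the cases covered by their Theorem 1 and Remark 1. Setting $r\equiv0$ gives the usual mixture of spherical Gaussians.

### 3.2 Posterior Representation

Let $y_1,\ldots,y_n$ be independent draws from $f_0$, with expectation denoted by $E_0$. We observe the nearest point $x_i\in\Delta\mathbb L$ to $y_i$, where $\Delta=n^{-\gamma}$. The posterior is computed from the likelihood $\prod_if(x_i)$.

Let $p(x)$ be the average of $f_0$ over the grid cell centered at $x$, and define the normalized marginal likelihood
$$Z=\int\prod_{i=1}^n\frac{f(x_i)}{p(x_i)}\,d\Pi(f)=E_\Pi\prod_{i=1}^n\frac{K_{\theta_i}(x_i)}{p(x_i)} .\tag{1}$$
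Here $\theta_1,\ldots,\theta_n$ are latent draws from $P$.

We use two standard facts (Antoniak, 1974; Lo, 1984). First, under the prior the indices split into $J$ blocks $B$ according to the Chinese restaurant process, and the block parameters $\theta_B$ are independent draws from $G_0$. In particular, for $t\ge1$,
$$E_\Pi t^J=\prod_{i=0}^{n-1}\Big\{1+\frac{(t-1)\alpha}{\alpha+i}\Big\}\le e^{Ct\log n}.\tag{2}$$
Second, given $\sigma$, the $\theta_i$ and the data, $P$ has law $\mathrm{DP}(\alpha G_0+\sum_i\delta_{\theta_i})$.

## 4 Asymptotic Properties

We measure performance by
$$\mathcal R_n(a)=E_0\int d_{TV}(f,f_0)\,d\Pi(f\mid x_1,\ldots,x_n),\qquad d_{TV}(f,f_0)=\tfrac12\|f-f_0\|_1 .$$
Consistency in total variation means $\mathcal R_n\to0$. At the opposite extreme, $\mathcal R_n\to1$ means that posterior draws become singular to the truth. We use two assumptions.

**A.** The density $f_0$ is bounded, and $\int e^{t\|y\|}f_0(y)\,dy<\infty$ for some $t>0$.

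**B.** We have $f_0=H_0*\phi_{\sigma_0}$ for some probability measure $H_0$ and some $\sigma_0>0$.

Both hold for any distribution on a compact manifold observed with Gaussian noise. They also hold for a product of logistic densities convolved with a Gaussian. The latter density has a Lipschitz logarithm, and it satisfies the hypotheses of Theorem 1 of Mukhopadhyay et al. (2019).

Our first theorem shows that weak consistency cannot be upgraded below $\gamma_d$.

**Theorem 1.** *Let $d\ge4$, let $a$ be commensurable, and let $1/d<\gamma<\gamma_d$. Under assumption A, $\mathcal R_n(a)\to1$, although the posterior probability of every weak neighborhood of $f_0$ tends to one in probability. Moreover,*
$$\frac{\log Z}{n\log n}\to\frac{d-(4d-4)\gamma}{2d-4}>0\quad\text{in probability.}$$

The next theorem shows that the exponent is sharp.

**Theorem 2.** *Let $d\ge6$ and $\gamma>\gamma_d$. Under assumptions A and B, $\mathcal R_n(a)\to0$ for every $a$.*

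In high dimensions, almost all units tolerate much coarser rounding.

**Theorem 3.** *Let $d\ge4$. For Lebesgue almost every $a$, we have $\mathcal R_n(a)\to0$ for every $\gamma>2/d$ and every $f_0$ satisfying assumptions A and B.*

When $\gamma>2/d$, the probability of a tie in the sample is $O(n^2\Delta^d)\to0$. Since $2/d<\gamma_d$ for $d\ge7$, the following behavior occurs in samples without ties.

**Corollary 1.** *Let $d\ge7$ and $2/d<\gamma<\gamma_d$, and assume A and B. Then $\mathcal R_n(a)\to0$ for almost every $a$, and $\mathcal R_n(a)\to1$ on a dense set containing $(1,\ldots,1)$. On a dense $G_\delta$ set of units, $\liminf\mathcal R_n(a)=0$ and $\limsup\mathcal R_n(a)=1$.*

A simple benchmark confirms that the radius parameter causes the failure.

**Proposition 1.** *Let $d\ge4$ and $\gamma>1/d$, and assume A and B. If $r\equiv0$ under $G_0$, then $\mathcal R_n(a)\to0$ for every $a$.*

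**Remark 1.** Under A and B, the results give two remedies. One can multiply the coordinates by positive factors drawn once from a distribution with a density. This preserves both assumptions, so Theorem 3 gives consistency for $\gamma>2/d$, almost surely in the factors. Alternatively, one can condition the prior on $\sigma\ge\Delta\log n$. Lemma 4 in the Appendix then gives consistency for every $\gamma>0$.

## 5 Discussion

Allowing a kernel to curve has a cost that large support does not reveal. On a cubic grid with $d\ge6$, and under A and B, the FG posterior breaks down once $n$ passes roughly $\Delta^{-(4-4/d)}$. The spherical Gaussian mixture remains consistent up to roughly $\Delta^{-d}$. These statements concern exponents, and they do not locate the transition for a particular dataset.

Several cases remain open. We have not shown that $\gamma_d$ is sharp for $d=4,5$, or that $2/d$ is sharp in Theorem 3. The positive results use assumption B to keep $\sigma$ above the mesh, and rough densities may need a different argument. Our results also do not cover the conjugate prior with unbounded $\tau$ used in the experiments of Mukhopadhyay et al. (2019). That prior admits nearly flat kernels, for which Lemma 1 does not hold uniformly.

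## 6 Appendix

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

### Proof of Lemma 1

Rescale so that $\Delta=1$, and write $e(t)=e^{2\pi it}$. In this proof $U$ is uniform on the unit sphere.

*Factorizing the kernel.* Move the origin so that $c=s^2\tau\mu/R$. The grid becomes a translate of $\mathbb L$, and
$$K(x)\propto e^{\tau\mu\cdot x/R}\,E\,e^{-\|x-RU\|^2/2s^2}.$$
Put $W^2=R^2+s^2$, $b=W^2\tau\mu/R$, $s'=sW/R$ and $R'=W^2/R$. Then $W\asymp R'\asymp R$, $s'\asymp s$ and $\|b\|\le CR$. Completing the square gives
$$K(x)=\phi_W(x-b)\,g(\|x\|^2),\qquad g(\|x\|^2)=A_0\,E\,\phi_{s'}(x-R'U).$$
Since $\int K=1$ and $\phi_W(x-b)\ge\kappa R^{-d}$ on $\|x\|\le3R$, we have $A_0\le CR^d$.

A sphere has area at most $C\rho^{d-1}$ inside any ball of radius $\rho$. Differentiating under the expectation therefore gives
$$\Big|\frac{d^j}{d\rho^j}g(\rho^2)\Big|\le C_jRs^{-1-j}e^{-\kappa(\rho-R')^2/s^2}.$$
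Let $g_1(u)=\chi(u/R'^2)g(u)$, where $\chi$ is a smooth cutoff supported in $[1/4,4]$ and equal to one on $[1/2,2]$. Then $\|g-g_1\|_\infty\le CR^{-d}$ and $\|g_1^{(j)}\|_1\le C_jR^2(Rs)^{-j}$. Hence
$$|\hat g_1(t)|\le CR^2(1+Rs|t|)^{-d}.$$

Define
$$\Theta(t)=a_1\cdots a_d\sum_x\phi_W(x-b)e(t\|x\|^2),\qquad F(t,k)=\int\phi_W(x-b)e(t\|x\|^2-k\cdot x)\,dx,$$
where the sum is over the translated grid. Fourier inversion gives
$$\Lambda-1=\int\hat g_1(t)\{\Theta(t)-F(t,0)\}\,dt+O(R^{-d}).\tag{3}$$
With $D=(1+16\pi^2t^2W^4)^{1/2}$, the Gaussian integral satisfies
$$|F(t,k)|=D^{-d/2}\exp\{-2\pi^2W^2\|k-2tb\|^2/D^2\}.\tag{4}$$

*Small frequencies.* Let $Q$ be the power of two with $Q\le R<2Q$, and let $t_0=Q^{-1}\max_la_l^{-2}$. By Poisson summation, $|\Theta(t)-F(t,0)|\le\sum_{k\ne0}|F(t,k)|$, where $k$ runs over the dual lattice.

For $|t|\le t_0$ we have $D\le CW$, and this sum is at most $CR^{-d/2}$. Indeed, if $|t|\le\kappa/R$, then $\|k-2tb\|\ge\|k\|/2$, so the exponentials in (4) sum to at most $C(D/W)^{d/2}$. If $\kappa/R<|t|\le t_0$, then $D\asymp R$ and they sum to at most $C$.

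So $|t|\le t_0$ contributes $O(R^{1-d/2})$ to (3). The term $F(t,0)$ contributes the same order on $|t|>t_0$, because $|F(t,0)|\le(|t|W^2)^{-d/2}$.

*Theta sums.* For $|t|>1/Q$, use Dirichlet's theorem to choose, measurably, coprime integers $h,q$ with $1\le q\le Q$ and $|t-h/q|\le1/(qQ)$. Necessarily $h\ne0$ and $|t|\ge|h|/(2q)$. Set
$$\Psi(t)=q^{-1/2}(1+Q^2|t-h/q|)^{-1/2},$$
and set $\Psi(t)=0$ for $|t|\le1/Q$. For $|t|>1/Q$, $w\asymp Q$ and all real $z,z'$, we claim the one-dimensional bound
$$\Big|\sum_{m\in\mathbb Z}\phi_w(m-z')\,e\{t(m-z)^2\}\Big|\le C\Psi(t).\tag{5}$$

Write $t=h/q+\beta$, and expand $e(hm^2/q)$ in the characters $e(jm/q)$. The coefficients are normalized Gauss sums, of modulus at most $(2/q)^{1/2}$. Apply Poisson summation to each character and use (4) in dimension one. The left side of (5) is then at most
$$Cq^{-1/2}D_\beta^{-1/2}\sup_{\xi\in\mathbb R}\sum_{k\in\mathbb Z}e^{-2\pi^2w^2(k/q-\xi)^2/D_\beta^2},\qquad D_\beta\asymp1+Q^2|\beta|.$$
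The last sum is bounded because $qD_\beta\le Cw$. This proves (5).

The function $\Theta$ is a product of $d$ such sums, evaluated at $a_l^2t$. With $S=Qs$, we conclude that
$$|\Lambda-1|\le CR^{1-d/2}+C\,\mathcal I(Q,s),\qquad\mathcal I(Q,s)=Q^2\int(1+S|t|)^{-d}\prod_{l=1}^d\Psi(a_l^2t)\,dt.$$

*Proof of part a.* Bound the product by $\sum_l\Psi(a_l^2t)^d$, change variables, and integrate over the interval attached to each $h/q$. This gives
$$\mathcal I(Q,s)\le C\sum_{q\le Q}q^{-d/2}\sum_{h\ne0}(1+S|h|/q)^{-d}.$$
The inner sum is at most $C(q/S)^\lambda$ for every $\lambda\in[1,d]$. Taking $\lambda=1$ and $\lambda=d/2-1$ gives the two bounds. The term $R^{1-d/2}$ is no larger than either.

*Proof of part b.* The interval attached to $h/q$ contributes at most $Cq^{-1}Q^{-3/2}$ to $\int\Psi$. For each $q$, at most $4qu$ values of $h$ occur when $|t|\le u$. Hence
$$\int_{-u}^u\Psi(t)\,dt\le CuQ^{-1/2}\qquad\text{for all }u>0.$$

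Now let $a_1^2,\ldots,a_d^2$ be independent and uniform on $(0,A)$. Then $E\Psi(a_l^2t)\le CQ^{-1/2}$, so $E\,\mathcal I(Q,s)\le CQ^{1-d/2}/s$. Consequently
$$\sum_{i\ge1,\,j\ge0}(i+j)^{-3}\,2^{i(d/2-1)-j}\,\mathcal I(2^i,2^{-j})$$
has finite mean and is finite almost surely. Since $\mathcal I$ is monotone in $s$ and $A$ is arbitrary, part b follows. ∎

### Auxiliary results

From now on $n$ is large, and
$$L=\log n,\quad\nu=n\Delta^d,\quad T=n\Delta^2,\quad\Gamma=T^{1/2}\nu^{1/(d-2)},\quad s_0=\frac1{L\sqrt T}.$$
Note that $\log\Gamma/\log n=\{d-(4d-4)\gamma\}/(2d-4)$. We write $u\lesssim v$ for $u\le L^Cv$, and call a quantity *power small* if it is at most $n^{-\kappa}$. "With high probability" means with sampling probability tending to one.

The *core* of $K_\theta$ is the annulus $\{x:|\,\|x-c\|-r|\le L\sigma\}$.

By linearity, Lemma 1 applies to $K_\theta$. Its logarithmic factors are $\lesssim1$ when $r\le n$ and $s\ge s_0$. Up to powers of $L$, it also holds for $1<s\le L$, since such a kernel is a mixture of translates of one with $s=1$.

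**Lemma 2.** *Assume A, and let $1/d<\gamma\le1/2$.*

*a. With high probability, every core with $2\le R\le n/\Delta$ and $s_0\le s\le L$ contains*
$$\lesssim1+\nu(sR^{d-1}+R^{d-2})$$
*observations. For the units of Lemma 1b, $R^{d-2}$ can be replaced by $R^{d/2}$.*

*b. Fix $C_0$. In grid coordinates $z=x/\Delta$, call $\{z:|\,\|z-z_0\|^2-R^2|\le L^{C_0}\}$ a narrow shell if $0\le R\le1/\Delta$. Call observation $i$ $t$-typical if, whenever a narrow shell contains it and at least $k\ge1$ other observations,*
$$\{L^{C'}\nu(1+R)^{d-2}\}^{-k}\le t(1+R)^{2d}.\tag{6}$$
*If $C'$ is large enough, then for every $t\ge1$ each observation fails to be $t$-typical with probability at most $1/(tL)$.*

*Proof.* Work in grid coordinates. For $R\ge2$ and $h\le1$, the kernel with $\tau=0$ and noise $h$ is at least $\kappa/(hR^{d-1})$ within distance $h$ of its sphere. That annulus therefore contains at most $ChR^{d-1}\Lambda$ grid points. In the ranges used here, Lemma 1 bounds this by
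$$\lesssim hR^{d-1}+R^{d-2},\tag{7}$$
with $R^{d/2}$ in place of $R^{d-2}$ under Lemma 1b.

A core is covered by $\lesssim1$ such annuli with $h=\min(s,1)$, together with a bounded ball. Each grid point receives at most $C\nu$ observations in expectation.

Annuli form a Vapnik-Chervonenkis class. By the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1), with high probability every set in such a class contains at most twice its expected number of observations plus $CL$. This proves part a.

For part b, condition on $z_i=x_i/\Delta$, and consider narrow shells through $z_i$ with $\rho\le1+R<2\rho$, where $\rho$ is a power of two. Their centers lie within distance $\lesssim\rho$ of $z_i$. Moving a center to the nearest point $z'\in\rho^{-1}\mathbb Z^d$ changes squared distances to points of the shell by $\lesssim1$.

So each shell lies in one of $\lesssim\rho^{2d}$ sets of the form
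$$\{z:|\,\|z-z'\|^2-\|z_i-z'\|^2|\le L^C\}.$$
Each of these has $\lesssim\rho^{d-2}$ grid points. This follows from (7), or trivially if $\|z_i-z'\|\lesssim1$. The probability that one of them contains $k$ other observations is therefore at most $\rho^{2d}(L^{C''}\nu\rho^{d-2})^k$.

If (6) fails for some $R$ in this range, that probability is at most $t^{-1}L^{(C''-C')k}$. Sum over $k$ and the $O(L)$ values of $\rho$. ∎

**Lemma 3.** *The following bounds hold with high probability.*

*a. Under the hypotheses of Theorem 1, $Z\ge(\Gamma/L^C)^n$.*

*b. Under A and B, for any $a$ and $\gamma>0$, the set $\{|\sigma-\sigma_0|\le n^{-3}\}$ contributes at least $\exp(-L^C)$ to $Z$. This also holds when $r\equiv0$.*

*Proof.* By A, we may assume $\max_i\|x_i\|\le CL$.

We use a variant of the Dirichlet bound of Ghosal et al. (2000). Let $U_1,\ldots,U_N$, with $N\le n$, be disjoint sets satisfying $e^{-\lambda}\le G_0(U_j)\le Cn^{-3}$. Let $q_j\ge0$ with $\sum q_j\le1$. Then
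$$\Pi\{P(U_j)\ge(1-1/n)q_j\text{ for all }j\}\ge e^{-CN(\lambda+L)}.\tag{8}$$
To see this, consider the box where $P(U_j)-(1-1/n)q_j\in[0,1/(2nN)]$ for all $j$. There the remaining mass is at least $1/(2n)$, and the Dirichlet density is at least $n^{-C}\prod_j\alpha G_0(U_j)$.

*Part a.* Let $\rho=L^4\nu^{-1/(d-2)}$, so that $\rho\to\infty$ and $\rho\Delta\to0$. Cover the ball of radius $CL$ by $O\{(L/\rho\Delta)^d\}$ cubes of side $\rho\Delta$. For each cube, choose a grid point whose distance from every point of the cube lies between $\rho\Delta$ and $C\rho\Delta$.

By commensurability, squared distances between grid points are integer multiples of a fixed constant times $\Delta^2$. The grid points of a cube thus lie on $O(\rho^2)$ spheres about the chosen point. All observations therefore lie on $N$ distinct spheres, where
$$N\le CL^d\Delta^{-d}\rho^{2-d}\le Cn/L^4 .$$

Let $U_j$ consist of the parameters whose center and radius are within $n^{-3}$ of those of the $j$th sphere. These sets are disjoint, and we may take $\lambda=CL^2$. Apply (8) with $q_j=1/N$, and require also that $n^{-1/2}\le\sigma\le2n^{-1/2}$. The resulting event has prior probability at least $e^{-Cn}$, and on it
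$$f(x_i)\ge\frac{\kappa}{N\sigma(\rho\Delta)^{d-1}}\ge\frac{\kappa\Delta}{L^d\sigma\rho}\ge\Gamma/L^C\quad\text{for all }i.$$
Since $p$ is bounded, part a follows.

*Part b.* We use moment matching, as in Ghosal and van der Vaart (2001). We have $p=H*\phi_{\sigma_0}$, where $H$ is $H_0$ convolved with the uniform law on a cell. For $\|x\|\le CL$, we have $p(x)\ge e^{-CL^2}$, and locations with $\|c\|>L^2$ contribute at most $e^{-\kappa L^4}$ to $p(x)$.

For $\|c\|\le L^2$, the exponential series approximates $\phi_{\sigma_0}(x-c)$ within $e^{-L^4}$ by a polynomial in $c$ of degree at most $L^5$. By Carathéodory's theorem, the corresponding moments of $H$ restricted to this ball are matched by a sub-probability measure with $\lesssim1$ atoms in the ball.

Round these atoms to $3n^{-3}\mathbb Z^d$, merging duplicates, to obtain $\sum q_j\delta_{c_j}$. Take $U_j=\{\|c-c_j\|\le n^{-3},\ r\le n^{-3}\}$, so that we may take $\lambda=CL^4$. On the event in (8), with $|\sigma-\sigma_0|\le n^{-3}$, we have $f(x)\ge(1-C/n)p(x)$ for all $\|x\|\le CL$. This event has prior probability at least $\exp(-L^C)$. ∎

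**Lemma 4.** *Assume A and B, and let $a$ and $\gamma>0$ be arbitrary. For every $\varepsilon>0$,*
$$\Pi\{d_{TV}(f,f_0)>\varepsilon\mid s\ge L,\ x_1,\ldots,x_n\}\to0$$
*in probability. This also holds when $r\equiv0$.*

*Proof.* Let $A_\varepsilon=\{d_{TV}(f,f_0)>\varepsilon\}$. We first treat the unrounded data with the stick-breaking sieve of Shen et al. (2013).

Let $N=\lfloor\beta n/L\rfloor$. Require that $1/n\le\sigma\le e^n$, that the first $N$ atoms have $\|c\|,r\le n$, and that the remaining mass is at most $\varepsilon/20$. The last condition fails with prior probability at most $C^N/N!$. So the complement of the sieve has prior probability at most $e^{-\kappa n}$.

On the sieve, $K_\theta$ is $Cn$-Lipschitz in $L^1$ as a function of $(\theta,\log\sigma)$. The sieve is thus covered by $e^{C\beta n}$ total variation balls of radius $\varepsilon/4$. For each ball meeting $A_\varepsilon$, Hoeffding's inequality gives a test against $f_0$ with both errors at most $e^{-n\varepsilon^2/8}$. Taking $\beta$ small and using Markov's inequality, we get with high probability
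$$\int_{A_\varepsilon}\prod_if(y_i)\,d\Pi\le e^{-\kappa n}\prod_if_0(y_i).\tag{9}$$

Next, for $\eta>0$ we have $\|y-\xi\|^2\le(1+\eta)\|x-\xi\|^2+(1+1/\eta)\|x-y\|^2$. By Jensen's inequality, every location mixture $f$ of $\phi_\sigma$ therefore satisfies
$$\log f(y)\ge(1+\eta)\log f(x)-\eta\log\phi_\sigma(0)-(1+1/\eta)\frac{\|x-y\|^2}{2\sigma^2}.$$
Take $\eta=L^{-3/2}$. Uniformly over $s\ge L$, this gives $\log f(y_i)\ge(1+\eta)\log f(x_i)-o(1)$. Applied to $f_0$, it gives $\log p(x_i)\ge(1+\eta)\log f_0(y_i)-o(1)$.

Also $\sum_i\log f_0(y_i)=O_P(n)$. By Jensen's inequality and (9),
$$\int_{A_\varepsilon,\,s\ge L}\prod_if(x_i)\,d\Pi\le e^{o(n)}\Big\{e^{-\kappa n}\prod_if_0(y_i)\Big\}^{1/(1+\eta)}\le e^{-\kappa n+o_P(n)}\prod_ip(x_i).$$
Lemma 3b completes the proof. ∎

### A truncated first-moment bound

For an event $A$ about $\sigma$, the partition and the block parameters, let $Z(A)$ be the last expression in (1) with the indicator of $A$ inserted. The posterior probability of $A$ is $Z(A)/Z$.

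For a fixed kernel, $E_0\{K_\theta(x_i)/p(x_i)\}\le\Lambda$. Moreover $K_\theta$ is a location mixture of $\phi_\sigma$, and its average over the center is a location mixture of $\phi_{\sigma_c}$. Writing $E_c$ for that average, we have
$$\Lambda\le C(1+1/s)^d,\qquad E_c\Lambda\le C.\tag{10}$$

Let $\mathcal B=\{s<s_0\}\cup\{\max_Br_B>n\}$. Its prior probability is at most $e^{-\kappa nL^2}$, while $E_\Pi(1+1/\sigma)^{2dn}\le e^{CnL}$. By (10) and the Cauchy-Schwarz inequality, $E_0Z(\mathcal B)\le e^{-\kappa nL^2}$. By Lemma 3, $\mathcal B$ has vanishing posterior probability in all our results. **We remove it from every event below.** Then $\Lambda\le n^d$.

If $x$ is outside the core and $y$ is on the sphere, then $\phi_\sigma(x-y)\le Ce^{-L^2/4}\phi_{\sqrt2\sigma}(x-y)$. So both the probability mass and the grid mass of a kernel outside its core are at most $e^{-\kappa L^2}$.

Write $Z(A)=\sum_IZ(A,I)$, where $I$ is the set of observations lying in the cores of their own blocks. Let $\mathcal E$ be an event about the data. Call a latent configuration together with $I$ *feasible* if some dataset in $\mathcal E$, and some choice of the centers, put every $x_i$ with $i\in I$ in its core. Feasibility does not depend on the actual centers.

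By Fubini's theorem and the independence of the observations,
$$E_0\{1_{\mathcal E}Z(A,I)\}\le e^{-\kappa L^2(n-|I|)}\,E_\Pi\Big(1_A1_{\rm feasible}\prod_B\Lambda_B^{|I\cap B|}\Big).\tag{11}$$
In particular, the sets $I$ with $n-|I|>n/\sqrt L$ contribute at most $e^{-\kappa nL^{3/2}}$ in total, and so have vanishing posterior probability.

### Proof of Theorem 1

Here $\Gamma$ is a positive power of $n$. Put $\rho=\nu^{-1/(d-2)}$, so that $1/s_0=L\Gamma\rho$. Choose $\eta>0$ so small that
$$n^\eta\nu\to0,\qquad n^\eta\rho\Delta\to0,\qquad n^{2\eta}\le\Gamma^{1/(d-1)} .$$
By (10), $E_0Z(s>1)\le C^n$, which is negligible by Lemma 3a. So we may assume $s_0\le s\le1$ and $n-|I|\le n/\sqrt L$.

Let $\mathcal E$ be the event that all but $n/\sqrt L$ observations are $1$-typical, with $C_0=5$. It has high probability by Lemma 2b and Markov's inequality.

Call a block *wide* if
$$R>n^\eta\rho\qquad\text{or}\qquad\nu s(R+s)^{d-1}>n^{-\eta},$$
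and let $N_w$ be the number of observations in wide blocks.

*Bounding wide blocks.* Either condition forces $R\ge2$. Under the first, $1/(Rs)\le L\Gamma n^{-\eta}$. Under the second,
$$\frac1{Rs}\le Cn^\eta\Big(\frac1{\rho s}\Big)^{(d-2)/(d-1)}\lesssim n^\eta\Gamma^{(d-2)/(d-1)}\le\Gamma n^{-\eta}.$$
By Lemma 1a, every wide block has $\Lambda\lesssim\Gamma n^{-\eta}$.

*Bounding the other blocks.* Fix a feasible configuration and a dataset witnessing its feasibility. The atypical members of $I$ contribute at most $n^{dn/\sqrt L}=n^{o(n)}$ to the product in (11). We claim that a block that is not wide, and has $m$ typical members of $I$, satisfies
$$E_c\Lambda^m\le Cn^{2/3}(L^C\Gamma)^m.\tag{12}$$

For $m\le1$ this follows from (10). If $R\ge\rho$ or $Rs\ge2$, Lemma 1a gives $\Lambda\lesssim\Gamma$, which suffices.

In the remaining case the core lies in a narrow shell, so (6) holds with $t=1$ and $k=m-1$. Since $\nu$ is power small, this forces $R\ge2$. Lemma 1a then gives
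$$\Lambda\lesssim1/(Rs)\lesssim\Gamma(\nu R^{d-2})^{-1/(d-2)} .$$
By (6), $\Lambda^{m-1}\le(L^C\Gamma)^{m-1}(2\rho)^{2d/(d-2)}$.

The condition $\gamma<\gamma_d$ is equivalent to $\gamma d-1<(d-2)^2/(4d-4)$. Hence $\rho^{2d/(d-2)}\le n^{d/(2d-2)}\le n^{2/3}$. Integrating the last factor $\Lambda$ over the center proves (12).

*Showing that wide blocks are rare.* The centers are independent. After they are integrated out, the product in (11) is at most
$$n^{o(n)}\,\Gamma^n\,n^{-\eta N_w}\,n^{2J/3}.$$
By (2), $E_\Pi n^{2J/3}=e^{o(n)}$. Summing over the at most $2^n$ sets $I$ gives, for each $\beta\ge0$,
$$E_0\{1_{\mathcal E}Z(s\le1,\ N_w\ge\beta n)\}\le\Gamma^nn^{-\eta\beta n+o(n)} .$$
With $\beta=0$, this and Lemma 3a give the limit of $\log Z$. With $\beta>0$, they show that $N_w/n\to0$ under the joint law of the data and a posterior draw.

*Showing singularity.* Let $\mathcal S$ be the union of the cores of the blocks that are not wide. Each such core has volume
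$$\lesssim\Delta^ds(R+s)^{d-1}\le n^{-1-\eta}.$$
There are at most $n$ of them, so $\int_{\mathcal S}f_0\lesssim n^{-\eta}$.

Given the latent variables, the conditional Dirichlet process gives
$$E\int_{\mathcal S}f\ge\frac{n-N_w}{n+\alpha}\,(1-e^{-\kappa L^2}).$$
The right side tends to one in probability. Hence $\mathcal R_n(a)\to1$.

*Showing weak consistency.* All but $o_P(n)$ observations lie in their own cores and belong to blocks that are not wide. These cores have diameter at most $2\Delta(n^\eta\rho+L)\to0$. So for bounded Lipschitz $\psi$,
$$\frac1n\sum_i\int\psi K_{\theta_i}=\frac1n\sum_i\psi(y_i)+o_P(1)=\int\psi f_0+o_P(1).$$
Given the latent variables, $\int\psi f$ has variance $O(1/n)$, and its mean is within $O(1/n)$ of the left side. Thus $\int\psi f\to\int\psi f_0$ in probability. ∎

### Proofs of Theorems 2 and 3

By Lemma 4, it suffices to show that $\{s_0\le s\le L\}$ has vanishing posterior probability. This range is eventually empty if $\gamma>1/2$, so assume $\gamma\le1/2$. Put
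$$\delta=\frac1{n\sigma^2L}=\frac1{Ts^2L}\le L .$$

We will choose a high probability event $\mathcal E$ and a constant $\varepsilon\in(0,\gamma)$ such that each block of a feasible configuration, with $m=|I\cap B|\ge2$, satisfies one of three conditions:

**(I)** $\Lambda^m\le e^{1+\delta m}$;

**(II)** $\Lambda^{m-1}\le n^{-\varepsilon}\sigma^{-2}$;

**(III)** $d=6$, $\gamma>3/10$, $m=2$ and $R<2$.

*Showing that these conditions suffice.* Together with (10), they give $\Lambda^m\le e^{\delta m}V_\sigma(\theta)$ for every block, including those with $m\le1$, where
$$V_\sigma(\theta)=e+n^{-\varepsilon}\sigma^{-2}\Lambda+C(1+1/s)^6\Lambda\,1\{d=6,\ \gamma>3/10,\ R<2\}.$$
Since $G_0(R<2)\le C\Delta$, the last term, when present, has mean
$$\lesssim\Delta s^{-6}=\sigma^{-2}\Delta^3s^{-4}\lesssim\sigma^{-2}n^{2-7\gamma}\le\sigma^{-2}n^{-1/10}.$$
Thus $\int V_\sigma\,dG_0\le n^{-\kappa}\sigma^{-2}$.

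Now use (11), (2) and $\sum_Ie^{-\kappa L^2(n-|I|)}\le2$. Since $\sigma^{-2}$ has a gamma distribution,
$$E_0\{1_{\mathcal E}Z(s_0\le s\le L)\}\le2E_\Pi\big(e^{2\sigma^{-2}/L}\,1\{\sigma\le\Delta L\}\big)\le\exp(-\kappa n^{2\gamma}/L^2).$$
This is negligible compared with the bound of Lemma 3b.

To verify (I), it is enough to show that $|\Lambda-1|>\delta$ implies $m|\Lambda-1|\le1$.

*Verifying the conditions for Theorem 2.* Since $\gamma>\gamma_d$ and $d\ge6$, the quantities $\Gamma$, $n\nu^2$ and $\Delta^2\sqrt n$ are power small. So is $n\nu$ if $d\ge7$. Let $\mathcal E$ include the event of Lemma 2a.

Suppose first that $Rs\ge L^{C_1}$, for a large constant $C_1$. Then $|\Lambda-1|\lesssim(Rs)^{1-d/2}$ and $m\lesssim1+\nu sR^{d-1}$. If $|\Lambda-1|>\delta$, then
$$(Rs)^{d/2}\lesssim\delta^{-d/(d-2)}\lesssim\delta^{-(d-2)/2},$$
where the second step uses $d\ge6$ and $\delta\le L$. Therefore
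$$m|\Lambda-1|\lesssim(Rs)^{1-d/2}+\nu s^{2-d}(Rs)^{d/2}\lesssim L^{-C_1}+\nu(s^2\delta)^{-(d-2)/2}\lesssim L^{-C_1}+\Gamma^{d-2}.$$
The implied powers of $L$ do not depend on $C_1$. So (I) holds for a suitable $C_1$, which we now fix.

Suppose next that $Rs<L^{C_1}$. Then $R\Delta\lesssim\Delta^2\sqrt n$, so the core lies in a narrow shell for a suitable $C_0$. Let $\mathcal E$ also require every observation to be $n$-typical. This has probability at least $1-1/L$, and it gives (6) with $t=n$ and $k=m-1$.

If $R<2$, then (6) rules out $m\ge3$, because $n\nu^2$ is power small. For $d\ge7$ it also rules out $m=2$. Hence (III) holds.

If $R\ge2$, then $\Lambda\lesssim1/(Rs)$. So
$$\Lambda^{d-2}L^{C'}\nu(1+R)^{d-2}\lesssim\nu s^{2-d}\lesssim\Gamma^{d-2},$$
and the left side is at most one. By (6),
$$\Lambda^{(m-1)(d-2)}\le n(1+R)^{2d}\lesssim ns^{-2d}=\sigma^{-2(d-2)}n\Delta^{2d-4}s^{-4}\lesssim\sigma^{-2(d-2)}n\nu^2 .$$
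This gives (II) and proves Theorem 2.

*Verifying the conditions for Theorem 3.* Fix units for which Lemma 1b holds. Since $\gamma>2/d$, the quantity $n\nu$ is power small and $T^{d/(d-2)}\le n$. For $m\ge2$, put
$$\rho_m=L^{-1}\big(\nu n^{1/(m-1)}\big)^{-1/d}\ge n^\kappa .$$
The probability that some ball of radius $\rho_m\Delta$ contains $m$ observations is at most
$$n(C\nu\rho_m^d)^{m-1}=(CL^{-d})^{m-1}.$$
These probabilities sum to $o(1)$. Let $\mathcal E$ exclude all these events and include the event of Lemma 2a. A core lies in a ball of radius $(R+L^2)\Delta$, so a feasible block with $m\ge2$ has $R\ge\rho_m/2$.

Write $\zeta=R^{1-d/2}/s$, so that $|\Lambda-1|\lesssim\zeta$.

Suppose first that $\zeta\le L^{-C_1}$. Then $R^{d/2}\le sR^{d-1}$, and so $m\lesssim1+\nu sR^{d-1}$. If $|\Lambda-1|>\delta$, then $R^{d/2-1}\lesssim1/(s\delta)\lesssim T$, and
$$m|\Lambda-1|\lesssim\zeta+\nu R^{d/2}\lesssim L^{-C_1}+\nu T^{d/(d-2)}\le L^{-C_1}+n\nu .$$
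Thus (I) holds for large $C_1$.

Otherwise $\Lambda\le L^C\zeta$. If $m=2$, then $\sigma^2\Lambda\lesssim\Delta^2$, which gives (II). If $m\ge3$, then for fixed $R$ the quantity $\sigma^2(L^C\zeta)^{m-1}$ is nonincreasing in $s$. Evaluating it at $s_0$ and using $R\ge\rho_m/2$ gives
$$\sigma^2\Lambda^{m-1}\le n^{-1}\,n^{(d-2)/(2d)}\Big\{L^C\big(\nu T^{d/(d-2)}\big)^{(d-2)/(2d)}\Big\}^{m-1}\le n^{-1/2}.$$
This is (II), and Theorem 3 follows. ∎

### Proof of Corollary 1

Commensurable units are dense, so the first two claims follow from Theorems 3 and 1.

For fixed $n$, we have $f\le C\sigma^{-d}$ and $E_\Pi\sigma^{-nd}<\infty$. By dominated convergence, the posterior mean of $d_{TV}(f,f_0)$ is continuous in the data. At each $a$, the rounded data are almost surely continuous in $a$. Hence $\mathcal R_n$ is continuous.

For every $k$, the sets $\bigcup_{n\ge k}\{\mathcal R_n>1-1/k\}$ and $\bigcup_{n\ge k}\{\mathcal R_n<1/k\}$ are therefore open and dense. Baire's theorem gives the last claim. ∎

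### Proof of Proposition 1

As before, it suffices to exclude $s_0\le s\le L$, and we may assume $\gamma\le1/2$ and $n-|I|\le n/\sqrt L$. Take $\mathcal E$ as in the proof of Theorem 1.

Each core now lies in a narrow shell with $R=0$. By (6), a typical observation shares such a shell with no other observation. So in a feasible configuration, at least $n-2n/\sqrt L$ blocks contain exactly one member of $I$. In particular $J\ge n/2$.

By (10), integrating out the centers bounds the product in (11) by $n^{o(n)}$. By (2) with $t=\sqrt n$, we have $\Pi(J\ge n/2)\le n^{-n/5}$. The sum of (11) over $I$ is thus at most $n^{-n/6}$, which is negligible by Lemma 3b. ∎
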